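# Incentivized Bandits with Nearly Linear Self-Reinforcing Preferences: A Sharp Threshold for Logarithmic Cost and a Superlinear Delay Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2022) study a bandit problem in which a platform steers users with coupons, rewards arrive late, and an arm's appeal is a function $f$ of its observed successes. For $f(x)=\Theta(x^\alpha)$ with $\alpha>1$, they obtain regret and payment that are logarithmic in the horizon $T$ and linear in the mean delay. We determine how far this guarantee extends toward linear feedback.

We take $f(x)=xh(x)$ with $h$ nondecreasing and slowly varying. The platform knows $f$, and coupons have a constant impact $g>0$. Suppose that $e^zf(z)/f(e^z)$, the ratio in Ermakov's convergence test, has a limit $\mathcal E\in[0,\infty]$. We prove that some policy has $O(\log T)$ expected regret plus payment on every instance with finite mean delays **if and only if $\mathcal E\le g/(1+2g)$**. Above this threshold, no policy is polylogarithmic on all instances, even without delay.

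For $f(x)=x\log^\beta(e+x)$ with $\beta>1$, our policy costs $O(\log T+d^\nu)$, where $d$ is the sum of the mean delays and $\nu=(2+1/g)^{1/(\beta-1)}$. No smaller exponent holds for all instances. For $f(x)=x$, the best exponent of $T$ over all instances is $(1+g)/(1+2g)$.

## 1 Introduction

A recommender platform can offer coupons, but its users make the final choice. They favor products with many good reviews, and the reviews come in late. Zhou et al. (2022) combine these effects in one multi-armed bandit model. Their policy, UCB-FDF, pays for exploration, pays until the best arm dominates, and then relies on self-reinforcement. Their analysis assumes that the feedback function $f$ grows like $x^\alpha$ with $\alpha>1$.

That assumption is stronger than what self-reinforcement needs. Unpaid users end up choosing a single arm, a *monopoly*, as soon as $\sum_k1/f(k)<\infty$. This includes functions such as $x\log^2x$. Three questions follow:

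(1) Is monopoly enough for logarithmic regret and payment?

(2) Does UCB-FDF remain adequate when reinforcement is this weak?

(3) Does delay still cost only a linear term?

The answer to each is no. We work with a known $f(x)=xh(x)$, where $h$ is nondecreasing and slowly varying, and with a constant coupon impact $g>0$. By *cost* we mean expected regret plus expected payment. Our contributions are as follows.

- **A sharp threshold.** When $\mathcal E=\lim e^zf(z)/f(e^z)$ exists, logarithmic cost on all instances is possible exactly when $\mathcal E\le g/(1+2g)$. Monopoly occurs whenever $\mathcal E<1$. Thus for $\mathcal E\in[1/2,1)$ there is monopoly, yet no constant coupon impact gives logarithmic cost on all instances.
- **A policy that attains it.** Our policy sets its confidence level by the cost of repairing a mistake at the current time. UCB-FDF has cost $\omega(\log T)$ for every $f$ in our class, even without delay.
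- **The delay penalty.** For $f(x)=x\log^\beta(e+x)$ with $\beta>1$, the penalty for arm-dependent delay is additive but superlinear. Its exponent over all instances is exactly $(2+1/g)^{1/(\beta-1)}$.
- **Rates without monopoly.** When $\mathcal E=\infty$, we give upper and lower bounds whose exponents match over all instances. This covers $f(x)=x$ and $f(x)=x\log(e+x)$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the policy and the bounds, and Section 5 evaluates them on examples. All proofs are in the appendix.

## 2 Related Work

**1) Incentivized Bandits with Self-Reinforcing Preferences:** The closest works are Zhou et al. (2021), who introduce the model without delay and relate it to the condition $\sum1/f(k)<\infty$, and Zhou et al. (2022), who add delay. The regret bounds of both concern superlinear powers of $x$. Our class lies just below that range, and we do not use their bounds. Shah et al. (2018) let the platform select the arm, and find optimal regret of order $\log^2T$ for linear feedback. Wang & Huang (2018) prove a logarithmic payment lower bound for users who maximize empirical reward.

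**2) Urns with Nonlinear Feedback:** The monopoly criterion comes from Rubin's exponential embedding (Davis, 1990; Oliveira, 2009). Gottfried & Grosskinsky (2023) describe the transition to monopoly for almost linear feedback, without control or learning. The scale $\int dx/f(x)$ that we use is the mean clock of this embedding. The ratio $e^zf(z)/f(e^z)$ is taken from Ermakov's (1872) test for series.

**3) Bandits with Delayed Feedback:** Joulani et al. (2013) show that delay has an additive effect in ordinary stochastic bandits. We borrow their devices of counting missing rewards and ordering rewards by arrival. Our threshold lower bound also uses the change-of-measure idea of Lai & Robbins (1985).

## 3 System Model

There are $K\ge2$ Bernoulli arms with unknown means $\mu_a>0$ and a unique largest mean $\mu^*$. One user pulls one arm in each of $T$ rounds. We write $T_a(t)$ for the number of pulls of arm $a$ in the first $t$ rounds. An *instance* consists of the means and the delay laws. Logarithms are natural.

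### 3.1 Delay Modeling

A pull of arm $a$ in round $t$ reveals its reward at the end of round $t+\tau_{a,t}$. The delays are nonnegative integers, independent of each other and of all other randomness. Their laws depend only on the arm and are unknown. We assume that
$$d=\sum_a\mathbb E[\tau_{a,1}]<\infty .$$
After $t$ rounds, arm $a$ has $n_a(t)$ observed rewards, of which $S_a(t)$ are successes. The total number of missing rewards is $D(t)$.

### 3.2 Preference and Coupon Modeling

Given fixed biases $\theta_a>0$, an unpaid user in round $t+1$ chooses arm $a$ with probability
$$p_a(t+1)=\frac{f(S_a(t)+\theta_a)}{\sum_i f(S_i(t)+\theta_i)}.$$
The platform may instead pay a fixed $b>0$ to put a coupon on one arm $a$. The choice probabilities then become
$$\hat p_i=w\,p_i+\kappa\mathbf 1\{i=a\},\qquad w=\frac1{1+g},\quad \kappa=\frac g{1+g}.$$
Without a coupon, $\hat p=p$. This is the model of Zhou et al. (2022) with constant impact $g(b,t)=g$. Policies may depend on $T$, $f$ and $g$.

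The following assumption is in force throughout.

**Assumption 1.** *$f(x)=xh(x)$, where $h:(0,\infty)\to(0,\infty)$ is nondecreasing and $h(2x)/h(x)\to1$ as $x\to\infty$.*

Define
$$\Psi(x,y)=\int_x^y\frac{dz}{f(z)},\qquad e_f(z)=\frac{e^zf(z)}{f(e^z)},$$
and write $\mathcal E=\lim_{z\to\infty}e_f(z)\in[0,\infty]$ when the limit exists. Ermakov's test states that $\sum_k1/f(k)$ converges if $\mathcal E<1$ and diverges if $\mathcal E>1$. We also put
$$\lambda(\rho)=\frac{1-\rho w}{1+\rho\kappa}\quad(0<\rho\le1),\qquad \lambda=\lambda(1)=\frac g{1+2g}.$$
The function $\lambda(\rho)$ is continuous and strictly decreasing.

### 3.3 Cost Modeling

The expected regret is $\mathbb E[R_T]=\mu^*T-\mathbb E\sum_aS_a(T)$. The payment $B_T$ is $b$ times the number of coupons. The cost is
$$\mathcal C_T=\mathbb E[R_T]+\mathbb E[B_T].$$
The expected regret exceeds $\sum_a(\mu^*-\mu_a)\mathbb E[T_a(T)]$ by an amount between $0$ and $\mathbb E[D(T)]\le\min\{d,T\}$.

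## 4 Policy Design and Matching Lower Bounds

Put $H=T\log T$, $\ell=\log H$ and $V(z)=\Psi(z,H)$. Then $V$ decreases from $V(0)=\infty$ to $V(H)=0$. Define the increasing function $U$ by
$$V(U(z))=\lambda V(z)\qquad(0<z\le H),$$
with $U(0)=0$ and $U(z)=H$ for $z>H$. Let $u_t=\log U(t)$.

**Algorithm 1 (Repair-Cost UCB).** At time $t$, that is, after $t$ rounds, choose the action for round $t+1$ as follows.

1. **Estimation.** Set $\hat\mu_a=S_a(t)/n_a(t)$ and $c_a=\sqrt{2u_t/n_a(t)}$. If $n_a(t)=0$, set $\hat\mu_a=0$ and $c_a=\infty$. Let $\hat a$ maximize $\hat\mu_a$, and let
$$\mathcal A_t=\{a\ne\hat a:\ \hat\mu_{\hat a}-\hat\mu_a<5(c_{\hat a}+c_a)\}.$$
2. **Exploration.** If $\mathcal A_t\neq\emptyset$, put the coupon on an arm of $\mathcal A_t\cup\{\hat a\}$ with the fewest observed rewards.
3. **Repair.** If $\mathcal A_t=\emptyset$, let $\hat\Delta=\min_{a\ne\hat a}(\hat\mu_{\hat a}-\hat\mu_a)$. Offer no coupon if
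$$V\big(t-T_{\hat a}(t)\big)\ge\big(2-\tfrac25\hat\Delta\big)V(t).$$
Otherwise put the coupon on $\hat a$.

**Theorem 1 (Upper Bounds).** *Fix $f,g,b,\theta$ and the means. There are constants $C$ and $T_0$, independent of the delay laws, such that Algorithm 1 satisfies the following for $T\ge T_0$.*

*(a) If $\limsup_{z\to\infty} e_f(z)\le\lambda$, then $\mathcal C_T\le C(\log T+U(d))$. For fixed $d$, this is $O(\log T)$.*

*(b) With no condition on $e_f$, $\mathcal C_T\le C\,U(d+\ell^2)$.*

**Remark 1.** The following heuristic, which the proofs do not use, explains $U$. Two arms with nearly equal means advance at equal speed on the $\Psi$ scale. Coupons on one arm slow its rival by the factor $w$. Suppose that the rival has about $z$ pulls at time $z$, and that the platform pays until time $L$. The rival finishes with about $L$ pulls when
$$\Psi(z,L)=w\Psi(z,L)+\Psi(L,T),\quad\text{that is,}\quad\Psi(L,T)=\lambda\Psi(z,T).$$
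So $U(z)$ is roughly the cost of repairing a mistake found at time $z$.

**Remark 2.** The same heuristic explains the threshold. To make such a mistake rare enough, the platform needs about $\log U(t)$ samples of the rival by time $t$. Those samples attract further users. The rival stays below $\log T$ pulls only if $\Psi(\log U(t),\log T)\ge\Psi(t,T)$. The left side is about $\lambda\Psi(t,T)/\mathcal E$, which gives the condition $\mathcal E\le\lambda$.

### 4.1 The Threshold for Logarithmic Cost

All our lower bounds rest on one lemma, which holds even for policies that know the instance. For $0<\gamma<1$, define $L_\gamma(s)\in[s,T]$ by
$$\Psi(L_\gamma(s),T)=\gamma\Psi(s,T).$$

**Lemma 2 (Cost of Repair).** *Let $j$ be a suboptimal arm with zero delay. The constants below do not depend on the policy, on $T$, or on the other arms' delays.*

*(a) For each $0<r<\mu_j/\mu^*$ there are $c,M>0$ with the following property. If $s$ is an integer, $M\le m\le s\le L\le T/M$, and*
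$$\Psi(m/4,L)<r\big[w\Psi(Ms,ML)+\Psi(ML,T)\big],\tag{1}$$
*then $\mathcal C_T\ge cL\,\mathbb P(S_j(s)\ge m)$.*

*(b) For each $\gamma\in(\lambda(\mu_j/\mu^*),1)$ and $\xi\in(0,1]$ there are $c,s_0>0$ such that, for all integers $s\in[s_0,T/s_0]$,*
$$\mathcal C_T\ge c\,L_\gamma(s)\,\mathbb P(S_j(s)\ge\xi s).$$

**Theorem 3 (Sharp Threshold).** *Suppose that $\mathcal E$ exists.*

*(a) If $\mathcal E\le g/(1+2g)$, Algorithm 1 has $\mathcal C_T=O(\log T)$ on every instance.*

*(b) If $\mathcal E>g/(1+2g)$, there are two zero-delay instances with the following property. For every policy and every $A\ge1$, the larger of the two costs exceeds $(\log T)^A$ for all large $T$.*

### 4.2 Delay and Early Exploration

Delay can give a poor arm a head start. So can exploration that is completed at the beginning of the horizon.

**Theorem 4 (Cost of a Head Start).** *Fix a suboptimal arm $j$ and $\gamma\in(\lambda(\mu_j/\mu^*),1)$. There are $c,s_0>0$ such that the following hold.*

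*(a) Let arm $j$ have zero delay and all other arms have the deterministic delay $\bar d\in[s_0,T/s_0]$. Then every policy has $\mathcal C_T\ge cL_\gamma(\bar d)$.*

*(b) With zero delays and large $T$, UCB-FDF has $\mathcal C_T\ge cL_\gamma(\log T)=\omega(\log T)$.*

As $\mu_j/\mu^*\to1$, the parameter $\gamma$ may approach the constant $\lambda$ that defines $U$ in Theorem 1.

### 4.3 Feedback without Monopoly

**Theorem 5 (Rates for $\mathcal E=\infty$).** *Suppose that $\mathcal E=\infty$. On every instance, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{\Psi(1,\mathcal C_T)}{\Psi(1,T)}\le1-\lambda=\frac{1+g}{1+2g}.$$
*On every zero-delay instance and for each suboptimal arm $j$, every policy satisfies*
$$\liminf_{T\to\infty}\frac{\Psi(1,\mathcal C_T)}{\Psi(1,T)}\ge1-\lambda(\mu_j/\mu^*).$$

The two bounds meet as $\mu_j/\mu^*\to1$.

## 5 Examples

### 5.1 Logarithmic Corrections to Linear Feedback

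For $f(x)=x\log^\beta(e+x)$ we have $e_f(z)\sim z^{1-\beta}\log^\beta z$. Hence $\mathcal E=\infty$ for $0\le\beta\le1$, and $\mathcal E=0$ for $\beta>1$.

**Corollary 6.** *For this $f$, Algorithm 1 obeys the following bounds.*

| Range | Cost | Exponent |
|---|---|---|
| $0\le\beta<1$, fixed delay laws | $T^{\zeta+o(1)}$ | $\zeta=\left(\frac{1+g}{1+2g}\right)^{1/(1-\beta)}$ |
| $\beta=1$, fixed delay laws | $\exp\big((\log T)^{\zeta+o(1)}\big)$ | $\zeta=\frac{1+g}{1+2g}$ |
| $\beta>1$, uniformly over delay laws | $O(\log T+d^\nu)$ | $\nu=(2+1/g)^{1/(\beta-1)}$ |

*In each row, for every smaller exponent there are means on which no policy meets the resulting bound. For $\beta>1$ and each $\nu'<\nu$, there are also means on which UCB-FDF costs at least $(\log T)^{\nu'}$ for large $T$, with zero delays.*

For example, take $f(x)=x\log^2(e+x)$ and $g=2$. Algorithm 1 costs $O(\log T+d^{5/2})$, and the exponent $5/2$ cannot be lowered.

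### 5.2 Monopoly Is Not Sufficient

Every value $\mathcal E\in(0,\infty)$ occurs under Assumption 1. Set
$$h(x)=1\quad(x\le e^{\mathcal E}),\qquad h(x)=\frac{\log x}{\mathcal E}\,h(\log x)\quad(x>e^{\mathcal E}).$$
This function is continuous and nondecreasing. It is a product of $O(\log^*x)$ rescaled iterated logarithms, where $\log^*x$ counts the logarithms needed to bring $x$ below $1$. Off its breakpoints, $xh'(x)/h(x)=O(\log^*x/\log x)\to0$, so $h$ is slowly varying. Finally, $e_f(z)=zh(z)/h(e^z)=\mathcal E$ for $z>\mathcal E$.

For $\mathcal E\in[1/2,1)$, the series $\sum1/f(k)$ converges, but Theorem 3(b) applies for every $g$. For $\mathcal E<1/2$, logarithmic cost on all instances is possible exactly when $g\ge\mathcal E/(1-2\mathcal E)$.

## 6 Conclusion

For nearly linear feedback with an Ermakov limit, the constant $g/(1+2g)$ marks the exact extent of logarithmic cost. The same constant gives the delay exponent for $x\log^\beta(e+x)$ with $\beta>1$, and the rates when $\mathcal E=\infty$. Our policy needs to know $f$ and a constant $g$. We have not determined the exact rate for $g/(1+2g)<\mathcal E<\infty$.

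## Appendix A: Properties of $\Psi$

Assumption 1 gives $f(cz)/f(z)\to c$ for each fixed $c>0$. We use four further facts.

- **(P1)** $\sum_if(z_i)\le f(\sum_iz_i)$ for positive $z_i$.
- **(P2)** $\Psi(x,Cx)\le(\log C)/h(x)$ for $C\ge1$. Also, $h(x)\Psi(x,y)\to\infty$ if $x\to\infty$ and $y/x\to\infty$.
- **(P3)** For fixed $c>0$, $\Psi(cx,cy)=(1+o(1))\Psi(x,y)$ as $x\to\infty$, uniformly in $y\ge x$.
- **(P4)** $\Psi(e^x,e^y)=\int_x^ye_f(z)\,dz/f(z)$.

Monotonicity of $h$ gives (P1) and the first part of (P2). The second part follows from $\Psi(x,Cx)\ge(\log C)/h(Cx)$ for every $C\ge1$. Facts (P3) and (P4) are changes of variable.

Throughout the appendix, $w_t=w$ if round $t+1$ carries a coupon, and $w_t=1$ otherwise.

## Appendix B: Proof of Theorem 1

Order the arms so that $\mu_1>\mu_2\ge\cdots$. Put $\Delta=\mu_1-\mu_2$ and $\rho=1-\Delta/2$. Since $\mu_2/\mu_1\le1-\Delta$, we can fix $\epsilon\in(0,1/8]$ with
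$$(1+2\epsilon)\mu_2<\rho(1-2\epsilon)\mu_1.$$

Constants may depend on $f,g,b,\theta$ and the means, but not on the delays. Each $o(1)$ refers to $T\to\infty$ and is uniform in $t$, the delay laws and the sample path. By (P2), for each fixed $c>0$,
$$V(cz)=(1+o(1))V(z)\qquad\text{uniformly for }\log\ell\le z\le T.\tag{2}$$
For such $z$, an inequality $V(z')\ge(1+c)V(z)$ therefore forces $z'=o(z)$.

### Step 1: Controlling the fluctuations

Let $Q_a(t)=\sum_{s\le t}\hat p_a(s)$. Let $Z\ge0$ be the least number such that, for all $a$ and all $n,t\ge1$:

- the mean of the first $n$ received rewards of arm $a$ is within $\sqrt{(Z+2\log n)/(2n)}$ of $\mu_a$;
- $|T_a(t)-Q_a(t)|\le\epsilon Q_a(t)+Z/\epsilon$;
- $D(t)\le Z+2\log t+2d$.

We claim that $\mathbb P(Z>z)\le(6K+2)e^{-z}$.

A reward influences nothing before it arrives, so it may be drawn on arrival. Each arm's received rewards are thus i.i.d., and Hoeffding's inequality with a union bound handles the first condition. For the second, apply Ville's inequality to the supermartingales $\exp(\pm\epsilon(T_a-Q_a)-\epsilon^2Q_a)$. For the third,
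$$D(t)\le\sum_a\sum_{s\le t}\mathbf 1\{\tau_{a,s}>t-s\}.$$
These indicators are independent with total mean at most $d$, so $\mathbb Ee^{D(t)}\le e^{2d}$. Markov's inequality and a union bound complete the claim.

Let $W_0=\max\{\ell,U(d)\}$ in part (a), and $W_0=U(d+\ell^2)$ in part (b). Put $W=\max\{W_0,e^{Z/2}\}$. Then $\mathbb EW\le W_0+O(1)$ and $\mathbb ED(T)\le W_0$. The expected number of suboptimal pulls is $\mathbb E[T-Q_1(T)]$. It therefore suffices to prove that, on every path,
$$T-Q_1(T)=O(W)\quad\text{and}\quad B_T=O(W).\tag{3}$$

We may assume $W<T$. Put $\sigma=U^{-1}(W)$, so that $d\le\sigma\le W$. For $\sigma\le t\le T$,
$$\max\{Z/2,\ \log t,\ \log\ell\}\le u_t\le\ell.$$
With $\eta_t=u_t+d$, it follows that for these $t$,
$$|\hat\mu_a-\mu_a|\le c_a,\qquad D(t)=O(\eta_t),\qquad|T_a(t)-Q_a(t)|\le\epsilon Q_a(t)+O(\eta_t).\tag{4}$$

We next show that
$$\sigma\ge\log\ell,\qquad u_t=o(t)\quad(\sigma\le t\le T).\tag{5}$$
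In part (b), this follows from $\sigma\ge\ell^2$. In part (a), take any $z\le T$ with $U(z)\ge\ell$, and put $u=\log U(z)\ge\log\ell$. By (P4),
$$\lambda V(z)=\Psi(e^u,e^\ell)\le(\lambda+o(1))\Psi(u,\ell).$$
Hence
$$\Psi(\log U(z),\ell)\ge(1-o(1))V(z).\tag{6}$$
Also $V(\ell)\ge V(U(z))=\lambda V(z)$, so $V(u)\ge(1+\lambda-o(1))V(z)$. Thus $z>u\ge\log\ell$, and then $u=o(z)$ by (2). This proves (5). It also shows that $U(d)<\ell$ for fixed $d$ and large $T$, as asserted in part (a).

### Step 2: Exploration

Call a time $t\ge\sigma$ *exploratory* if $\mathcal A_t\ne\emptyset$. By (4), there are two possibilities at such a time.

- If $\hat a\ne1$, then $0\le\hat\mu_{\hat a}-\hat\mu_1\le c_{\hat a}+c_1-\Delta$. So $1\in\mathcal A_t$ and $\Delta\le c_{\hat a}+c_1$.
- If $\hat a=1$ and $a\in\mathcal A_t$, then $\Delta\le6(c_1+c_a)$.

In either case, the arm $a$ that receives the coupon has $c_a\ge\Delta/12$. Hence $n_a(t)=O(u_t)$, and (4) gives $Q_a(t)=O(\eta_t)$. Each coupon on $a$ adds at least $\kappa$ to $Q_a$. Considering the last exploratory coupon on each arm, we obtain
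$$\#\{\text{exploratory times in }[\sigma,t]\}=O(\eta_t).\tag{7}$$

The first bullet also shows that $\hat a=1$ at every nonexploratory time $t\ge\sigma$. At such a time, each empirical gap differs from the true gap by at most one fifth of the empirical gap. So $5\Delta/6\le\hat\Delta\le5\Delta/4$, and
$$1+\rho\ \le\ 2-\tfrac25\hat\Delta\ \le\ 2-\Delta/3.\tag{8}$$

### Step 3: Comparing the best arm with its rivals

Write $N(t)=t-T_1(t)$ and $y(t)=Q_1(t)$. Fix a sufficiently large constant $M$; the constants in (4) and (7) do not depend on it. Put
$$t_0=\lceil2M\sigma\rceil,\qquad t_*=\max\{W,t_0,2M\ell\}.$$
Since $t_*=O(W)$, we may assume $t_*\le T$. For $t\ge M\sigma$, (5) gives $\eta_t\le2t/M$.

Suppose that no coupon is offered at a time $t\ge M\sigma$. Then $V(N(t))\ge\frac32V(t)$ by (8), so $N(t)=o(t)$. By (4), $S_1(t)\ge\mu_1t/2$, and (P1) gives $p_1(t+1)\ge1/2$.

Consequently, $\hat p_1(t+1)\ge\kappa/2$ at every nonexploratory time $t\ge M\sigma$. Together with (7), this gives $y(t)\ge\kappa t/5$ for $t\ge t_0$. By (2),
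$$V(t)\le V(y(t))\le(1+o(1))V(t)\qquad(t_0\le t\le T).\tag{9}$$

Define $x(t_0)=t_0-y(t_0)$. For $t\ge t_0$, let $x(t+1)-x(t)$ be zero if $t$ is exploratory, and $1-\hat p_1(t+1)$ otherwise. By (7),
$$x(t)\le t-y(t)\le x(t)+O(\eta_t).$$
Put $m_t=\max\{Mu_t,t_0\}$ and $\bar x(t)=\max\{x(t),m_t\}$. Since $m_t\ge M\eta_t/2$, (4) implies
$$N(t)\le2\bar x(t).\tag{10}$$

Now suppose that $x(t)\ge m_t$. Then (4) gives
$$x(t)/2\le N(t)\le(1+\epsilon+O(1/M))\,x(t).\tag{11}$$
Using also $|S_a-\mu_an_a|\le\sqrt{2u_tn_a}$, we get, for large $M$ and $T$,
$$\sum_{a\ne1}(S_a(t)+\theta_a)\le(1+2\epsilon)\mu_2x(t),\qquad S_1(t)\ge(1-2\epsilon)\mu_1y(t).$$
By (P1), slow variation and the choice of $\epsilon$,
$$\frac{1-p_1(t+1)}{p_1(t+1)}\le\rho\,\frac{f(x(t))}{f(y(t)+1)}.$$
At a nonexploratory time, $x$ increases by $w_t(1-p_1(t+1))$, while $y$ increases by an amount in $[p_1(t+1),1]$. At an exploratory time, $x$ does not change. Thus, whenever $x(t)\ge m_t$,
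$$V(x(t))-V(x(t+1))\le\rho w_t\big[V(y(t))-V(y(t+1))\big].\tag{12}$$

### Step 4: Repair ends by time $t_*$

Fix $t\in[t_*,T]$. We prove that
$$\bar x(t)\le\max\{W,2M\ell\},\qquad V(\bar x(t))\ge(2-\Delta/4-o(1))V(t).\tag{13}$$

Let $s$ be the last time in $[t_0,t]$ with $x(s)\le m_s+1$. Such a time exists because $x(t_0)\le t_0$, and it satisfies $\bar x(s)\le m_s+1$. If $s<t$, then $x\ge m$ on all of $[s,t]$, because $m$ is nondecreasing and $x$ increases by at most one per round. So (12), with $\bar x$ in place of $x$, may be summed over any subinterval of $[s,t]$.

**Case 1: $m_s=t_0$.** Put $v_0=V(\sigma)$, so that $V(t)\le V(W)=\lambda v_0$. By (2), $V(\bar x(s))\ge(1-o(1))v_0$.

Let $t_1$ be the first time in $[s,t)$ at which no coupon is offered, or $t_1=t$ if there is none. Put
$$v_1=V(t_1),\qquad J=V(\bar x(t_1))-\rho v_1.$$
Sum (12) from $s$ to $t_1$, where $w_{\cdot}=w$, and use (9). This gives
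$$J\ge(1-\rho w)v_0-\rho\kappa v_1-o(v_0).$$

If $v_1\le\lambda(\rho)v_0$, this yields $J\ge(\lambda(\rho)-o(1))v_0$.

If instead $v_1>\lambda(\rho)v_0$, then $v_1>V(t)$, so $t_1<t$ and no coupon is offered at $t_1$. By (8), $V(N(t_1))\ge(1+\rho)v_1$. By (11) and (2), $J\ge v_1-o(v_0)$. So $J\ge(\lambda(\rho)-o(1))v_0$ here as well.

Summing (12) from $t_1$ to $t$, with $w_\cdot\le1$, now gives
$$V(\bar x(t))\ge\rho V(t)+(\lambda(\rho)-o(1))v_0.$$
With $\delta=1-\rho=\Delta/2$ and $w+\kappa=1$, we have
$$\frac{\lambda(\rho)}{\lambda}=\frac{\kappa+\delta w}{\kappa}\cdot\frac{1+\kappa}{1+\kappa-\delta\kappa}\ge(1+\delta w)\Big(1+\frac{\delta\kappa}2\Big)\ge1+\frac\Delta4.$$
Therefore $V(\bar x(t))\ge\rho V(t)+(1+\Delta/4-o(1))V(W)$. As $V(W)\ge V(t)$, both claims in (13) follow.

**Case 2: $m_s=Mu_s>t_0$.** This case occurs only in part (a), since $t_0\ge M\ell$ in part (b). We have $\bar x(s)\le2Mu_s$, so (P3) and (6) give
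$$V(\bar x(s))\ge V(2M\ell)+\Psi(2Mu_s,2M\ell)\ge V(2M\ell)+(1-o(1))V(s).$$
Summing (12) from $s$ to $t$ and using (9),
$$V(\bar x(t))\ge V(2M\ell)+(1-\rho-o(1))V(s)+\rho V(t)\ge V(2M\ell)+(1-o(1))V(t).$$
Since $t\ge2M\ell$, this also proves (13).

**Conclusion.** By (10), (13) and (2), we have $V(N(t))>(2-\Delta/3)V(t)$ for every $t\in[t_*,T]$ when $T$ is large. By (8), only exploratory coupons are offered from time $t_*$ on. The total number of coupons is therefore at most $t_*+1+O(\eta_T)=O(W)$. Also, $T-y(T)\le\bar x(T)+O(\eta_T)=O(W)$. This proves (3). ∎

## Appendix C: Proof of Lemma 2

**(a)** Fix $\epsilon>0$ with $r(1+2\epsilon)\mu^*\le\mu_j$, and put $s_1=\lceil2s/(\epsilon\mu^*)\rceil$. Take $M$ large, and in particular so that $s_1\le(M-1)s$. Condition on any history of the first $s$ rounds with $S_j(s)\ge m$.

The rewards generated after round $s$ are dominated by i.i.d. Bernoulli$(\mu^*)$ variables, and delay only reduces the visible total. By the strong law, with conditional probability at least $3/4$,
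$$\sum_a(S_a(t)+\theta_a)\le(1+\epsilon)\mu^*t\qquad\text{for all }t\ge s_1.$$
On this event, (P1) and slow variation give
$$\sum_af(S_a(t)+\theta_a)\le(1+2\epsilon)\mu^*f(t)\qquad(t\ge s_1).\tag{14}$$

Let $Y_t=S_j(t+1)-S_j(t)$ and $f_t=f(S_j(t)+\theta_j)$. Since arm $j$ has no delay, $Y_t$ is a Bernoulli variable with conditional mean
$$q_t=\mu_j\hat p_j(t+1)\ge\mu_jw_tp_j(t+1).$$
Suppose that (14) holds and at most $L$ coupons are used. Because $1/f$ is decreasing,
$$\sum_{t=s}^{T-1}\frac{q_t}{f_t}\ge r\sum_{t=s_1}^{T-1}\frac{w_t}{f(t)}\ge r\big[w\Psi(s_1,s_1+L)+\Psi(s_1+L,T)\big].$$
The last expression is at least the right side of (1).

Now consider the martingale sum $G=\sum_{t=s}^{T-1}(Y_t-q_t)/f_t$. Each value of $S_j$ is left at most once, so
$$\mathbb EG^2\le\mathbb E\sum_t\frac{q_t}{f_t^2}=\mathbb E\sum_t\frac{Y_t}{f_t^2}\le\sum_{k\ge m}\frac1{f(k)^2}\le\frac2{m\,h(m)^2}.$$
Also $\Psi(m/4,m/2)\ge(\log2)/h(m)$. By Chebyshev's inequality, $|G|\le\Psi(m/4,m/2)$ with probability at least $3/4$ when $M$ is large. Finally, $\sum_tY_t/f_t\le\Psi(m/2,S_j(T))$.

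Thus, with conditional probability at least $1/2$, either more than $L$ coupons are used or
$$\Psi(m/4,S_j(T))\ge\sum_t\frac{q_t}{f_t}>\Psi(m/4,L).$$
The second alternative gives $T_j(T)\ge S_j(T)>L$. The claim follows with $c=\frac12\min\{b,\mu^*-\mu_j\}$.

**(b)** Choose $r<\mu_j/\mu^*$ with $\lambda(r)<\gamma$. Set $m=\xi s$, $L=L_\gamma(s)$ and $v=\Psi(s,T)$. Here $o(1)$ refers to $s\to\infty$ and $T/s\to\infty$.

By (P2), each of $\Psi(m/4,s)$, $\Psi(s,Ms)$ and $\Psi(L,ML)$ is $O(1/h(s))=o(v)$. In particular, $ML\le T$. The two sides of (1) are
$$(1-\gamma+o(1))v\qquad\text{and}\qquad r\big(w(1-\gamma)+\gamma+o(1)\big)v.$$
The inequality $1-\gamma<r(w(1-\gamma)+\gamma)$ is equivalent to $\gamma>\lambda(r)$. So (1) holds for large $s_0$, and part (a) applies. ∎

## Appendix D: Proofs of the Remaining Results

### Proof of Theorem 5

Write $\Psi(z)=\Psi(1,z)$. Ermakov's test gives $\Psi(T)\to\infty$, and (P4) then gives $\Psi(\log T)=o(\Psi(T))$. Since $\Psi(z)$ is concave in $\log z$, we have $\Psi(z^A)\le A\Psi(z)$ for $z,A\ge1$. Hence
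$$\Psi(H)\sim\Psi(T),\qquad\Psi((\log T)^A)=o(\Psi(T)).\tag{15}$$
By (P2), multiplying a large argument by a constant changes $\Psi$ by $O(1)$. The upper bound now follows from Theorem 1(b) and
$$\Psi(U(d+\ell^2))=(1-\lambda)\Psi(H)+\lambda\Psi(d+\ell^2).$$

For the lower bound, apply Lemma 2(b) with $\xi=1$ and the constant $s=\lceil s_0\rceil$. Under every policy, the first $s$ rounds are all successes of arm $j$ with probability at least a positive constant. Thus $\mathcal C_T\ge c'L_\gamma(s)$ for a constant $c'>0$, and
$$\Psi(L_\gamma(s))=(1-\gamma)\Psi(T)+O(1).$$
Let $\gamma$ decrease to $\lambda(\mu_j/\mu^*)$. ∎

### Proof of Theorem 3

Part (a) is Theorem 1(a). If $\mathcal E=\infty$, part (b) follows from Theorem 5 and (15). So assume $\lambda<\mathcal E<\infty$. Choose $\gamma<1$, $\delta\in(0,1/4]$ and $r<1-\delta$ with
$$\lambda(1-\delta)<\gamma<r\mathcal E.$$

Consider two zero-delay instances, with laws $\mathbb P$ and $\mathbb P'$. In both, arm 1 has mean $1/2$ and arms $3,\dots,K$ have mean $1/4$. Arm 2 has mean $(1-\delta)/2$ under $\mathbb P$, and mean $1/(2(1-\delta))$ under $\mathbb P'$.

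Suppose that both costs are at most $(\log T)^A$ along an unbounded sequence of horizons. Put
$$s=\lceil(\log T)^{2A}\rceil,\qquad L_1=L_\gamma(s)\ge s,\qquad n=\tfrac14\log L_1,\qquad v=\Psi(s,T).$$

*Arm 2 must be sampled early.* Under $\mathbb P$, the expected number of suboptimal pulls is $o(s)$, so $\mathbb P(S_1(s)\ge s/4)\to1$. Under $\mathbb P'$, arm 1 is suboptimal with mean ratio $1-\delta$. Lemma 2(b) gives
$$\mathbb P'(S_1(s)\ge s/4)\le\frac{(\log T)^A}{cL_1}.$$
Each pull of arm 2 multiplies the likelihood ratio $d\mathbb P/d\mathbb P'$ by at most $2$. Therefore
$$\mathbb P\big(T_2(s)\le n,\ S_1(s)\ge s/4\big)\le2^n\,\frac{(\log T)^A}{cL_1}\le\frac{(\log T)^A}{cL_1^{3/4}}\to0.$$
So $\mathbb P(T_2(s)>n)\to1$. Since arm 2 has mean at least $3/8$ and $n\to\infty$, also $\mathbb P(S_2(s)\ge n/4)\to1$.

*These samples are too expensive.* We verify (1) under $\mathbb P$ with $j=2$, $m=n/4$ and $L=s$. Split $\Psi(m/4,s)$ at $(\log T)/64$. By (P3) and (P4), the first piece is
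$$\Psi\Big(\frac{\log L_1}{64},\frac{\log T}{64}\Big)=(1+o(1))\frac{\Psi(L_1,T)}{\mathcal E}=\Big(\frac\gamma{\mathcal E}+o(1)\Big)v.$$
By (P4) and (P2), the second piece is
$$\Psi\Big(\frac{\log T}{64},s\Big)=(\mathcal E+o(1))\,\Psi\Big(\log\frac{\log T}{64},\log s\Big)=O\Big(\frac1{h(\log s)}\Big).$$
This is $o(v)$, because $v=(\mathcal E+o(1))\Psi(\log s,\log T)$ and $\log T/\log s\to\infty$.

The right side of (1) is $r\Psi(Ms,T)=(r-o(1))v$, and $\gamma/\mathcal E<r$. So (1) holds for large $T$. Lemma 2(a) gives $\mathcal C_T\ge cs/2>(\log T)^A$ under $\mathbb P$, a contradiction. ∎

### Proof of Theorem 4

**(a)** During the first $\bar d$ rounds, no reward from another arm is visible, so $p_j(t)\ge p_j(1)$. Each of these rounds yields a success of arm $j$ with conditional probability at least $2\xi:=\mu_jw\,p_j(1)$. For large $\bar d$, it follows that $\mathbb P(S_j(\bar d)\ge\xi\bar d)\ge1/2$. Apply Lemma 2(b) with $s=\bar d$.

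**(b)** UCB-FDF uses confidence radii $\sqrt{\log T/(2n_a)}$ and eliminates an arm when its interval lies below that of another arm. Until one arm remains, it puts the coupon on a least-sampled surviving arm.

An elimination requires the two radii to sum to at most one. So both arms involved have at least $\frac12\log T$ samples. While any arm has fewer samples, exploration therefore continues and the coupon goes to such an arm. The user then pulls that arm with probability at least $\kappa$.

By round $s=\lceil K\log T/\kappa\rceil$, every arm thus has at least $\frac12\log T$ pulls with probability tending to one. Hence $\mathbb P(S_j(s)\ge\frac14\mu_j\log T)\to1$. Lemma 2(b) gives the bound, since $L_\gamma$ is increasing.

Finally, $\Psi(\log T,L_\gamma(\log T))=(1-\gamma)\Psi(\log T,T)$. By (P2), $L_\gamma(\log T)/\log T\to\infty$. ∎

### Proof of Corollary 6

For $\beta<1$ we have $\Psi(1,z)\sim(\log z)^{1-\beta}/(1-\beta)$, and for $\beta=1$ we have $\Psi(1,z)\sim\log\log z$. The first two rows and their optimality follow from Theorem 5, taking $\mu_j/\mu^*$ close to one.

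For $\beta>1$, let
$$\Phi(z)=\Psi(z,\infty)=\frac{(\log z)^{1-\beta}}{\beta-1}\big(1+O(1/z)\big).$$
For $d\le H$, the definition of $U$ gives $\Phi(U(d))\ge\lambda\Phi(d)$. Since $\nu=\lambda^{-1/(\beta-1)}$, this yields $U(d)=O(1+d^\nu)$. For $d>H$ we have $U(d)\le d$. Theorem 1(a) now gives the third row.

If $s\to\infty$ and $\log s=o(\log T)$, then
$$\Phi(L_\gamma(s))=\gamma\Phi(s)+(1-\gamma)\Phi(T)\sim\gamma\Phi(s).$$
Hence $L_\gamma(s)=s^{\gamma^{-1/(\beta-1)}+o(1)}$. Given $\nu'<\nu$, choose $\mu_j/\mu^*$ close to one and $\gamma>\lambda(\mu_j/\mu^*)$ with $\gamma^{-1/(\beta-1)}>\max\{\nu',1\}$.

Theorem 4(a) with $\bar d=\lceil\log T\rceil$, so that $d=(K-1)\bar d$, shows that every policy has $\mathcal C_T=\omega(\log T+d^{\nu'})$. Theorem 4(b) gives the claim about UCB-FDF. ∎
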